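# A Short Verification of the Leitmann-Stalford Condition for Dissipative Control Problems with Non-Concave Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of a theorem of Feichtinger, Novak and Veliov, with a sign misprint in its formulation corrected. The theorem verifies the integral Leitmann-Stalford condition for discounted problems with dissipative dynamics, provided that the quadratic loss in the Hamiltonian caused by changing the control outweighs its possible convexity in the state. Our proof differentiates the discounted squared distance between two trajectories and applies $2ab\le a^2+b^2$. It also replaces the factor $2r\delta$ in the original hypothesis ($r$ is the discount rate, $\delta$ the dissipation rate) by $(\delta+r/2)^2$, which is never smaller and is best possible. As a consequence, one parameter restriction in the original authors' solution of a Stackelberg leader's problem can be dropped.

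**Keywords:** optimal control, sufficient optimality conditions, infinite horizon, dissipativity, storage function

## 1 Introduction

A process that satisfies Pontryagin's maximum principle need not be optimal. The classical remedies are concavity assumptions, imposed on the Hamiltonian by Mangasarian [1] and on the maximized Hamiltonian by Arrow [2]. Leitmann and Stalford [3] instead require an inequality that compares the candidate directly with its competitors. A survey of these criteria is given in [4].

Feichtinger, Novak and Veliov [5, Theorem 2] showed that an integral version of this inequality can be verified for sufficiently dissipative systems, even if the Hamiltonian is convex in the state. They first bound the integrand below by $\alpha|\Delta u|^2-\beta|\Delta x|^2$, where $\Delta u$ and $\Delta x$ are the deviations of the control and the state. We keep this step. The substance of their proof, the only one known to us, is an estimate of $\Delta x$ by $\Delta u$ in four stages:

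- a differential inequality for $|\Delta x|$ away from its zeros;
- Gronwall's lemma on the intervals between the zeros;
- the Cauchy-Schwarz inequality for the resulting convolution;
- a change of order in a double integral.

We replace all four stages by one inequality for the derivative of $e^{-rt}|\Delta x|^2$, namely (10) below, which only has to be integrated. No pointwise bound on $\Delta x$ is needed, and its zeros play no role. This argument also gives the best possible constant.

The device itself is classical: it is a storage function argument in the sense of Willems [6]. Quadratic functions of the difference of two states were used for incremental $L_2$ estimates by Romanchuk and Smith [7]; see also [8, Sect. 2.2], and [9] for discounted dissipativity in discrete time. Quadratic auxiliary functions also underlie Riccati-type sufficient conditions for local optimality [10]. Our contribution is to apply this device to the theorem of [5] and to determine the sharp constant.

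Section 2 recalls the Leitmann-Stalford conditions and points out the sign misprint. Section 3 proves the main theorem and its sharpness. Section 4 returns to the economic example of [5].

## 2 The Leitmann-Stalford conditions in integral form

Let $r>0$ and let $U\subset\mathbf R^m$ be closed. The problem is to maximize

$$J(u)=\int_0^\infty e^{-rt}g_0(t,x(t),u(t))\,\mathrm dt \tag{1}$$

under the constraints

$$\dot x(t)=g(t,x(t),u(t)),\qquad x(0)=x^0\in\mathbf R^n,\qquad u(t)\in U. \tag{2}$$

The functions $g_0$ and $g$ are measurable in $t$, continuous in $(x,u)$ and differentiable in $x$. We fix a set $\mathcal U$ of *admissible controls*. Each $u\in\mathcal U$ is measurable, takes values in $U$, generates a trajectory $x[u]$ on $[0,\infty)$, and has finite $J(u)$.

Omitting the argument $t$, we write the Hamiltonian as

$$H(x,u,\lambda)=g_0(x,u)+\langle\lambda,g(x,u)\rangle .$$

Fix $u^*\in\mathcal U$, its trajectory $x^*=x[u^*]$, and a locally absolutely continuous $\lambda:[0,\infty)\to\mathbf R^n$. For a competitor $u\in\mathcal U$ with $x=x[u]$, put $\Delta u=u^*-u$, $\Delta x=x^*-x$ and

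$$\Phi=H(x^*,u^*,\lambda)-H(x,u,\lambda)+\langle\dot\lambda-r\lambda,\Delta x\rangle .$$

**Theorem 1** (Leitmann and Stalford [3]; integral form as in [5].) *The control $u^*$ is optimal if every $u\in\mathcal U$ satisfies*

(i) $\displaystyle\int_0^\infty e^{-rt}\Phi(t)\,\mathrm dt\ge0$ *(the value $+\infty$ is allowed);*

(ii) $\displaystyle\liminf_{T\to\infty}e^{-rT}\langle\lambda(T),\Delta x(T)\rangle\le0$.

**Proof.** By (2) and the product rule,

$$e^{-rt}\big[g_0(x^*,u^*)-g_0(x,u)\big]=e^{-rt}\Phi-\frac{\mathrm d}{\mathrm dt}\Big(e^{-rt}\langle\lambda,\Delta x\rangle\Big).$$

Integrate over $[0,T]$, use $\Delta x(0)=0$, and let $T\to\infty$ along a sequence realizing the lower limit in (ii). This gives $J(u^*)\ge J(u)$. Q.E.D.

In [5] the last term of $\Phi$ is printed with a minus sign. The identity above requires the plus sign, which is also the one that matches hypothesis (5) of [5]. The remark in the next section shows that the correction is necessary.

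## 3 A short verification of the first condition

As in [5], we assume that $H_x=H_x(x,\lambda)$ does not depend on $u$, and that $\|u\|_2<\infty$ for all $u\in\mathcal U$, where

$$\|f\|_2^2=\int_0^\infty e^{-rt}|f(t)|^2\,\mathrm dt .$$

Let $X\subset\mathbf R^n$ contain the values of all admissible trajectories. We also assume, as in [5], that $g$ is Lipschitz in $u\in U$ with a constant $L_g$ independent of $x\in X$ and $t\ge0$.

**Theorem 2** *Let $\lambda$ solve the adjoint equation*

$$\dot\lambda(t)=r\lambda(t)-H_x(x^*(t),\lambda(t)). \tag{3}$$

*Suppose that $\alpha\ge0$, $\beta\in\mathbf R$ and $\delta>-r/2$ are such that, for almost all $t\ge0$ and all $x\in X$, $u\in U$,*

$$H(x^*(t),u^*(t),\lambda(t))-H(x^*(t),u,\lambda(t))\ge\alpha|u^*(t)-u|^2, \tag{4}$$

$$H(x^*(t),u,\lambda(t))-H(x,u,\lambda(t))-\langle H_x(x^*(t),\lambda(t)),x^*(t)-x\rangle\ge-\beta|x^*(t)-x|^2, \tag{5}$$

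$$\langle g(x^*(t),u)-g(x,u),x^*(t)-x\rangle\le-\delta|x^*(t)-x|^2, \tag{6}$$

*and that*

$$\beta L_g^2\le\alpha\,(\delta+r/2)^2. \tag{7}$$

*Then condition (i) of Theorem 1 holds for every $u\in\mathcal U$.*

Hypotheses (3)–(6) are those of [5, Theorem 2]. That theorem requires $\delta>0$ and, in place of (7),

$$\beta L_g^2\le2r\alpha\delta. \tag{8}$$

Since $(\delta+r/2)^2-2r\delta=(\delta-r/2)^2\ge0$, inequality (8) implies (7). Thus Theorem 2 covers the whole range of parameters in [5].

**Proof of Theorem 2.** Fix $u\in\mathcal U$ and set $\kappa=\delta+r/2>0$. The pointwise relations below hold for almost all $t$. By (3), $\Phi$ is the sum of the left-hand sides of (4) and (5), so

$$\Phi\ge\alpha|\Delta u|^2-\beta|\Delta x|^2. \tag{9}$$

The Lipschitz property and (6) give

$$\langle\Delta\dot x,\Delta x\rangle=\langle g(x^*,u^*)-g(x^*,u),\Delta x\rangle+\langle g(x^*,u)-g(x,u),\Delta x\rangle\le L_g|\Delta u||\Delta x|-\delta|\Delta x|^2 .$$

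Hence the locally absolutely continuous function $S=\kappa e^{-rt}|\Delta x|^2$ satisfies

$$\dot S\le e^{-rt}\big(2\kappa L_g|\Delta u||\Delta x|-2\kappa^2|\Delta x|^2\big)\le e^{-rt}\big(L_g^2|\Delta u|^2-\kappa^2|\Delta x|^2\big), \tag{10}$$

where the second step is $2ab\le a^2+b^2$. Since $S(0)=0\le S(T)$, integrating over $[0,T]$ and letting $T\to\infty$ yields

$$\kappa^2\|\Delta x\|_2^2\le L_g^2\|\Delta u\|_2^2<\infty. \tag{11}$$

By (9), the integral in (i) therefore exists and is at least $\alpha\|\Delta u\|_2^2-\beta\|\Delta x\|_2^2$. This number is nonnegative: trivially if $\beta\le0$, and by (11) and (7) if $\beta>0$. Q.E.D.

**Remark (the sign in $\Phi$).** With the minus sign printed in [5], the conclusion can fail even for a concave problem. Take

$$r=1,\qquad U=[0,2],\qquad x^0=1,\qquad g=u-x,\qquad g_0=2x-u^2/2,$$

and $u^*=x^*=\lambda\equiv1$. Then $H(x,u,1)=x+u-u^2/2$, and (3)–(8) hold with $\alpha=1/2$, $\beta=0$, $\delta=L_g=1$. For $u\equiv2$ we have $\Delta x=e^{-t}-1$, and the integral with the minus sign is

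$$\int_0^\infty e^{-t}\big(\tfrac12+2\Delta x\big)\,\mathrm dt=-\tfrac12 .$$

One could instead keep the printed sign and reverse the sign of the scalar product in (5), as the computation in [5] implicitly does. Inequality (9) then holds for the printed integrand, so our proof covers that reading without change.

We now show that (7) cannot be weakened.

**Proposition 1** *Let $r>0$, $\delta>-r/2$, $\alpha\ge0$, $L_g>0$ and $\beta$ violate (7). Then there is a scalar problem with a triple $(u^*,x^*,\lambda)$ satisfying all other assumptions of Theorem 2 and condition (ii), for which (i) fails and $u^*$ is not optimal.*

**Proof.** Take

$$U=[-1,1],\qquad x^0=0,\qquad g=-\delta x+L_gu,\qquad g_0=\beta x^2-\alpha u^2,$$

and admit all measurable $U$-valued controls with finite objective. The triple $u^*=x^*=\lambda\equiv0$ satisfies (3)–(6) and (ii), and the integral in (i) equals $-J(u)$.

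Let $\kappa=\delta+r/2$, and choose $\varepsilon>0$ with $\beta L_g^2>\alpha(\kappa^2+\varepsilon^2)$. Put $z(t)=\eta\sin\varepsilon t$ on $[0,\pi/\varepsilon]$ and $z(t)=0$ afterwards. The pair

$$x=e^{rt/2}z,\qquad u=e^{rt/2}(\dot z+\kappa z)/L_g$$

solves the state equation, and $|u|\le1$ if $\eta>0$ is small. Since $\int z\dot z=0$ and $\int\dot z^2=\varepsilon^2\int z^2$, we have $L_g^2\|u\|_2^2=(\kappa^2+\varepsilon^2)\|x\|_2^2$. Therefore

$$J(u)=\Big(\beta-\frac{\alpha(\kappa^2+\varepsilon^2)}{L_g^2}\Big)\|x\|_2^2>0=J(u^*).$$

Q.E.D.

## 4 The Stackelberg example revisited

In the game of [5, Sect. 4], the leader is a producer who invests at rate $u$ in a capital stock $K$. The follower is a developer who determines the productivity $P$ of that capital. After substituting the response $\dot P=\gamma\dot K/(2d)$, $P(0)=P^0$, the authors obtain the leader's problem

$$\max_{u\ge0}\int_0^\infty e^{-rt}\big[bK^2+qK-cu^2\big]\,\mathrm dt,\qquad\dot K=-\delta K+u,\quad K(0)=K^0\ge0. \tag{12}$$

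Here $r,\delta,c,d,\gamma>0$, $b=\gamma/(2d)$ and $q=P^0-bK^0$. We take this reduced problem as given, and our claim concerns it alone. Capital accumulation models with convex revenue were studied earlier in [11, 12].

All measurable $u\ge0$ with $\|u\|_2<\infty$ are admissible. Indeed, the derivation of (11) uses only the state equation, so comparison with the zero control gives $\|K\|_2<\infty$, and the objective is finite.

In [5] the bounded extremal is shown to be optimal under three assumptions: $q>0$, the saddle point condition

$$\gamma<2cd\delta(r+\delta), \tag{13}$$

and the inequality $\gamma\le4cd\delta r$, which comes from (8). The last one is a real additional restriction whenever $\delta>r$. Theorem 2 removes it.

**Proposition 2** *Assume $q\ge0$ and (13). Put*

$$\mu=\frac r2-\sqrt{\Big(\delta+\frac r2\Big)^2-\frac bc},\qquad K^\infty=\frac{q}{2\,[c\delta(r+\delta)-b]}.$$

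*Then an optimal solution of (12) is*

$$K^*(t)=K^\infty+(K^0-K^\infty)e^{\mu t},\qquad u^*(t)=(\delta+\mu)K^*(t)-\mu K^\infty .$$

**Proof.** Condition (13) means that

$$0<b/c<\delta(r+\delta)=(\delta+r/2)^2-r^2/4. \tag{14}$$

Hence $-\delta<\mu<0$ and $K^\infty\ge0$. It follows that $K^*$, $u^*$ and $\lambda:=2cu^*$ are bounded and nonnegative. The state equation holds because $\dot K^*=\mu(K^*-K^\infty)$. The adjoint equation

$$\dot\lambda=(r+\delta)\lambda-2bK^*-q$$

follows from the definition of $K^\infty$ and the identity $(\delta+\mu)(r+\delta-\mu)=b/c$.

For $H=bK^2+qK-cu^2+\lambda(u-\delta K)$, relations (4)–(6) are equalities with $\alpha=c$ and $\beta=b$. Since $L_g=1$, (14) implies (7), and Theorem 2 gives (i). Every admissible $K$ is nonnegative, so

$$e^{-rt}\lambda(K^*-K)\le e^{-rt}\lambda K^*\to0\qquad(t\to\infty).$$

This gives (ii), and Theorem 1 applies. Q.E.D.
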